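# Gaussian Relay Channel with Orthogonal Links and Structured Interference Known at the Source: When the Cut-Set Bound Is Tight, and Some Capacities Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian relay channel with three mutually orthogonal links and fixed gains is considered. The relay–destination link is disturbed by a codeword from a random Gaussian codebook, and only the source knows this codeword in advance. A code block spans one interfering codeword, and the source–relay link runs one block ahead. Bakanoğlu, Erkip, Simeone and Shamai gave sufficient conditions for the capacity to equal the cut-set bound. Here a necessary and sufficient condition is proved. It holds under average and under per-codeword power constraints, and it covers codes tailored to the interferer's codebook. Under per-codeword constraints, the capacity is also determined exactly in three narrow regimes where it lies strictly below the cut-set bound, and to second order in a fourth. The capacity for general parameters remains open.

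## I. Introduction

The signal that disturbs a wireless link is often another user's codeword. A source may learn this codeword ahead of time while its relay does not. The source must then decide how much of its link to the relay to spend on describing the interference.

This problem was studied by Bakanoğlu, Erkip, Simeone and Shamai [1]. Their Gaussian capacity result [1, Prop. IV.2] concerns the model in which the direct link is orthogonal to both hops. It identifies cases where the cut-set bound is achieved by telling the relay the interferer's message, by decoding the interference at the destination, or by treating it as noise. It leaves open whether other codes achieve the bound in further cases, and what the capacity is when none does. We answer the first question and part of the second.

### A. Related Work

Coding against an i.i.d. state known at the encoder goes back to Gel'fand and Pinsker [2] and Costa [3]. The relay channel with orthogonal components and no interference was solved in [4]. For an i.i.d. state known only at the source, Zaidi et al. [5] give lower bounds, upper bounds and capacities in special cases. Song and Devroye [6] come within half a bit per real dimension of the two-hop cut-set bound for arbitrary interference.

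The benefit of coding against an interferer's codebook was shown in [7]. The converses of [8], [9] for such interference restrict the user to point-to-point or random codes. For the present model, we know of no earlier computable upper bound below the cut-set bound. The analogous question for the Gaussian primitive relay channel is treated in [11].

Several of our tools adapt known ideas. Selecting a cooperation codeword that is correlated with the state appears in [10], and channel simulation by rejection sampling in [12]. Estimation properties of capacity-achieving codes are used for interference problems in [13]. Our counting of walks resembles the proof of the Moore bound in [14]. Step 1 of Appendix C is a common-randomness bound in the spirit of [15]. Appendix D uses the spectral argument for random Cayley graphs [16].

### B. Contributions and Organization

Section II gives the model. Section III gives two schemes in which the relay learns about the interference only through the codeword it is asked to send. Section IV contains the main results:

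- a characterization of all parameters for which the cut-set bound is tight (Theorem IV.1);
- under per-codeword power constraints, the exact capacity in three narrow regimes just outside that set (Theorem IV.2);
- under the same constraints, the second-order loss when the source–relay link is the bottleneck and slightly exceeds its threshold, for all but one interference rate (Theorem IV.3).

The converses are proved in the appendices.

## II. System Model

Logarithms are natural. For $x,y\in\mathbb C^n$, let $|x|$ be the Euclidean norm, $\|x\|^2=|x|^2/n$ and $\langle x,y\rangle=\mathrm{Re}(x^*y)/n$. We use the Gaussian model of [1, Sec. IV], with the gains absorbed into the inputs:
$$Y_{D}=X_{SD}+Z_{D},\qquad Y_R=X_{SR}+Z_R,\qquad Y=X+S+Z .$$
The noises are independent $\mathcal{CN}(0,I_n)$ vectors.

The interferer has $N_I=\lceil e^{nr}\rceil$ codewords $s_m$, drawn independently from $\mathcal{CN}(0,QI_n)$. It sends $S=s_M$, where $M$ is uniform. The source knows $M$ and an independent uniform message $W$, and maps them to $(X_{SD},X_{SR})$. The relay maps $Y_R$ to $X$. The destination estimates $W$ from $(Y_D,Y)$. All these maps may depend on the interferer's codebook. A rate is achievable if the error probability, averaged also over that codebook, tends to zero.

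As in [1], a code block spans one interfering codeword. The relay receives all of $Y_R$ before sending $X$, as the schemes of [1] presuppose. Our upper bounds therefore also hold for a relay that is causal within the block.

The power budgets of $X_{SD}$, $X_{SR}$ and $X$ are $P_0\ge0$, $P_1>0$ and $P_2=P>0$, and we assume $Q,r>0$. Put $C_j=\log(1+P_j)$. Let $C$ be the capacity when $\|X_{SD}\|^2$, $\|X_{SR}\|^2$ and $\|X\|^2$ must always meet their budgets (*per-codeword constraints*). Let $\bar C$ be the capacity when only their expectations must do so, as in [1]. The cut-set bound reads
$$C\le \bar C\le C_0+\min\{C_1,C_2\}.$$

## III. Achievable Rates

Define $v_0=1+P+Q$ and
$$\ell(\rho)=-\log(1-\rho^2),\qquad \sigma^2(\rho)=v_0+2\rho\sqrt{PQ},\qquad F(\rho)=\log\frac{\sigma^2(\rho)}{1+(1-\rho^2)Q}.$$

In Scheme (D,U) of [1], the source sends $M$ and its message to the relay, which applies dirty paper coding. The rate through the relay is
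$$R_{DU}=\min\{C_2,\;C_1-r\}.$$

We add two schemes with *implicit* interference sharing. The destination decodes the interference in Scheme (I,S) and ignores its structure in Scheme (I,U). Their rates are
$$R_{IS}=\max_{0\le\rho<1}\min\big\{C_1-\ell(\rho),\ \log(1+(1-\rho^2)P),\ \log\sigma^2(\rho)-r\big\},$$
$$R_{IU}=\max_{0\le\rho<1}\big(\min\{C_1,F(\rho)\}-\ell(\rho)\big).$$

**Proposition III.1.** $C\ge C_0+\max\{R_{DU},R_{IS},R_{IU}\}$.

*Proof.* The direct link carries an independent message at any rate below $C_0$. Averaged over the interferer's codebook, $S$ is i.i.d. Gaussian, so $R_{DU}$ follows from [3].

For the other two rates, let $(\mathsf X,\mathsf S)$ be circular Gaussian scalars with powers $P,Q$ and correlation coefficient $\rho$. Let $\mathsf Y=\mathsf X+\mathsf S+\mathsf Z$, with independent unit noise. Give each of $e^{nR}$ messages a bin of $e^{n(\ell(\rho)+\epsilon)}$ independent codewords, drawn i.i.d. like $\mathsf X$. Since $I(\mathsf X;\mathsf S)=\ell(\rho)$, the covering lemma [17] provides a codeword in the bin of $W$ that is jointly typical with $S$. The source sends its index, and the relay transmits it. This succeeds if $R':=R+\ell(\rho)+\epsilon<C_1$.

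Codewords in other bins are independent of $Y$ and of the interferer's codebook. In (I,U), the destination seeks a codeword jointly typical with $Y$ and declares its bin. This succeeds if $R'<I(\mathsf X;\mathsf Y)=F(\rho)$.

In (I,S), it seeks a codeword and an $s_m$ that are jointly typical with $Y$. A wrong bin is excluded for $m=M$ and for $m\ne M$, respectively, if
$$R'<I(\mathsf X;\mathsf S,\mathsf Y)=\ell(\rho)+\log(1+(1-\rho^2)P),$$
$$R'+r<I(\mathsf X;\mathsf S)+I(\mathsf X,\mathsf S;\mathsf Y)=\ell(\rho)+\log\sigma^2(\rho).$$
To meet the per-codeword constraint, lower the design power slightly and replace violating codewords by zero. ∎

**Remark III.1.** Schemes (C,S) and (C,U) of [1] send the relay a separate quantized description of $S$. Here a single codeword carries the message and supplies the correlation.

## IV. On the Optimality of the Schemes

**Theorem IV.1.** The equality $C=C_0+\min\{C_1,C_2\}$ holds if and only if at least one of the following holds:

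- (a) $C_1\ge C_2+r$;
- (b) $\min\{C_1,C_2\}+r\le\log(1+P+Q)$;
- (c) $C_1\le\log\big(1+\frac{P}{1+Q}\big)$.

The same is true with $\bar C$ in place of $C$.

*Proof.* For sufficiency, use $R_{DU}$, $R_{IS}$ and $R_{IU}$ respectively, the last two with $\rho=0$. Necessity is proved in Appendix E. ∎

**Remark IV.1.** The result [1, Prop. IV.2] is the sufficiency of (a), of (c), and of (b) when $C_1\le C_2$. The rest of (b) also follows from the schemes of [1]. The new part of Theorem IV.1 is necessity.

We now turn to parameters for which the cut-set bound is not achievable.

**Theorem IV.2.** Let $\mathcal K$ be a compact set of parameters $(P,Q,r,C_1)\in(0,\infty)^4$. There is $\eta>0$ such that, on $\mathcal K$ and for every $C_0$,
$$C\le C_0+\max\{R_{DU},\,R_{IS},\,C_2-\eta\}.\tag{1}$$
If $r>\log(1+Q)$ throughout $\mathcal K$, then $\eta$ can be chosen so that also
$$C\le C_0+\max\{R_{IU},\,C_1-\eta\}.\tag{2}$$

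In particular, let $r_0=\log\big(1+\frac Q{1+P}\big)$. In each row below, with the other parameters fixed and $x>0$ sufficiently small, the capacity is as stated and is strictly below the cut-set bound.

| Fixed parameters | Varying parameter | Capacity $C$ |
|---|---|---|
| $r>r_0$ | $C_1=C_2+r-x$ | $C_0+C_1-r$ |
| $C_2<C_1<C_2+r_0$ | $r=r_0+x$ | $C_0+R_{IS}$ |
| $r>\log(1+Q)$ | $C_1=\log\big(1+\frac P{1+Q}\big)+x$ | $C_0+R_{IU}$ |

*Proof.* Bound (1) follows from Lemmas A.2 and B.1, and bound (2) from Lemmas A.2 and C.1.

At $x=0$, we have $R_{DU}=C_2>R_{IS}$ in the first row, $R_{IS}=C_2>R_{DU}$ in the second, and $R_{IU}=C_1$ in the third. By continuity, (1) or (2) matches Proposition III.1 for small $x$. Conditions (a)–(c) all fail for small $x>0$, so the cut-set bound is not attained. ∎

**Remark IV.2.** In the first row, Scheme (D,U) remains optimal below the threshold of [1, Prop. IV.2], and every nat removed from the first hop is lost. The constants $\eta$ given by our proofs are very small and have not been optimized.

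**Theorem IV.3.** Fix $P,Q,r$ with $r>r_0$ and $r\ne\log(1+Q)$. Let
$$C_1=\log v_0-\min\{r,\log(1+Q)\}+x .$$
Then, as $x\downarrow0$,
$$C=C_0+C_1-\frac{(1+P+Q)^2}{4PQ}\,x^2+O(x^3).$$

*Proof.* If $r>\log(1+Q)$, let $\rho_x$ solve $F(\rho_x)=C_1$. Since $F-\ell$ is increasing near zero, $R_{IU}=C_1-\ell(\rho_x)$, and this is optimal by Theorem IV.2.

If $r<\log(1+Q)$, let $\rho_x$ solve $\sigma^2(\rho_x)=v_0e^x$. The middle term of $R_{IS}$ is inactive for small $x$ because $r>r_0$. Hence $R_{IS}\ge C_1-\ell(\rho_x)$. The matching converse is in Appendix E.

In both cases $\rho_x=v_0x/(2\sqrt{PQ})+O(x^2)$, which gives the expansion. ∎

## V. Conclusion

In this model, the cut-set bound is achievable only when digital interference sharing, interference decoding or treating interference as noise already achieves it. Under per-codeword power constraints, the capacity is now also known exactly in three adjacent regimes, and to second order in a fourth. The capacity farther from these regimes remains open. We make no claim for codes that span several interfering codewords, and Theorems IV.2 and IV.3 are not claimed for average power constraints.

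## Appendix A: Preliminaries

We write $a\lesssim b$ for $a\le b+o(1)$ as $n\to\infty$, and $a\approx b$ for $a-b=o(1)$. All entropies and mutual informations are divided by $n$. Differential entropies are further reduced by $\log\pi e$, so that $\mathcal{CN}(0,tI_n)$ has $h=\log t$.

With this convention, $h(A)\le\log\mathbb E\|A\|^2$. For standard Gaussian $Z'$ independent of $(A,V)$, the entropy power inequality (EPI) [17], [18] reads
$$e^{h(A+\sqrt tZ'|V)}\ge e^{h(A|V)}+t.$$
The ball $\{\|y\|^2\le D\}$ has volume at most $(\pi eD)^n$.

Call $s_m$ *typical* if $|\|s_m\|^2-Q|\le n^{-1/4}$.

**Lemma A.1.** With probability tending to one, the interferer's codebook is *regular*, meaning that the following hold.

1. All but a fraction $o(1)$ of its codewords are typical.
2. Uniformly in $c\in\mathbb C^n$ and $D\ge0$, at most $e^{o(n)}\max\{1,e^{nr}(D/Q)^n\}$ typical codewords satisfy $\|s_m-c\|^2\le D$.
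3. For $k\le n/2$, every nonzero integer vector with $\sum|a_m|\le k$ satisfies $\|\sum a_ms_m\|^2\ge Qe^{-kr-2}$.
4. At all frequencies $|\xi|\le n$, its empirical characteristic function is within $n^2e^{-nr/2}$ of that of $\mathcal{CN}(0,QI_n)$.

*Proof.* Part 1 follows from the inequalities of Chebyshev and Markov.

For part 2, it suffices to treat $Qe^{-r}\le D\le Q$ and $\|c\|\le3\sqrt Q$. Each such ball lies in one of $e^{O(n\log n)}$ fixed balls whose normalized radius is larger by at most $2/n$. Multiplying the density bound by the volume, a codeword is typical and in that fixed ball with probability at most $(D/Q)^ne^{O(n^{3/4})}$. A binomial variable exceeds six times its mean plus $n^2$ with probability at most $2^{-n^2}$. Now take a union bound.

For part 3, each sum is Gaussian with variance at least $Q$ per coordinate. It therefore violates the bound with probability at most $e^{-n(kr+1)}$. There are at most $(2N_I+1)^k\le5^ke^{nkr}$ sums, and $\sum_{k\le n/2}5^ke^{-n}\to0$.

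For part 4, both functions are $n$-Lipschitz with probability tending to one. Take an $e^{-nr}$-net of size $e^{O(n^2)}$. By Hoeffding's inequality, a deviation of $n^2e^{-nr/2}/2$ at a given point has probability at most $4e^{-n^4/16}$. ∎

A *reduced code of rate $R>0$* consists, for infinitely many $n$, of:

- a regular codebook and $e^{nR+o(n)}$ messages with disjoint decoding sets $D_w\subset\mathbb C^n$;
- a set $\mathcal G$ of $e^{n(R+r)+o(n)}$ pairs $(w,m)$, each with $s_m$ typical;
- a map $x:\mathcal G\to\mathcal X\subset\mathbb C^n$, where $|\mathcal X|\le e^{nC_1+o(n)}$.

We require that, for some $p\le P$ and $|\rho|\le1$, uniformly on $\mathcal G$,
$$\Pr\{x(w,m)+s_m+Z\notin D_w\}\to0,\qquad \|x(w,m)\|^2\to p,\qquad\langle x(w,m),s_m\rangle\to\rho\sqrt{pQ}.$$

**Lemma A.2.** Suppose codes of rate $C_0+R$, with $R>0$, have vanishing error probability. Suppose also that, along a subsequence, the event $\mathcal E$ that all three budgets are met has probability bounded away from zero. Then a reduced code of rate $R$ exists.

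*Proof.* We first simulate links $j=0,1$. Let $q$ be the density of $\mathcal{CN}(0,(1+P_j)I_n)$ and let $K=e^{nC_j+n^{3/4}}$. Draw a list of $L_j=\lceil nK\rceil$ independent samples from $q$.

For an input meeting its budget, let $f$ be the output density. Accept each sample $y$ with probability $\min\{1,f(y)/(Kq(y))\}$. Output the first accepted sample, or the first sample if none is accepted. Under $f$, the variable $\log(f/q)$ has mean at most $nC_j$ and variance $O(n)$. Thus $\int\min\{f,Kq\}\to1$, and the simulated output is within $o(1)$ of $f$ in total variation, uniformly in the input.

On $\mathcal E$, the relay now has at most $L_1$ possible transmissions. Trying all $L_0$ direct-link outputs turns $Y$ into a list of at most $L_0$ messages. The probability that $\mathcal E$ holds and this list misses $W$ is $o(1)$.

Retain a uniformly random set of $\lfloor e^{n(C_0+R)}/(nL_0)\rfloor$ messages, draw $W$ from it, and decode to the unique retained message in the list. This adds at most $1/n$ to the error probability.

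By Markov's inequality, the following hold together with probability bounded away from zero: the codebook is regular, $s_M$ is typical, $\mathcal E$ occurs, and the error probability over $Z$ alone is $o(1)$. Fix all randomness other than $(W,M,Z)$ so that this holds for a nonvanishing fraction of the pairs $(w,m)$.

Sort these pairs by $(\|x\|^2,\langle x,s_m\rangle)$ into $O(n^2)$ cells of side $1/n$. Let $\mathcal G$ be the largest class, and pass to a subsequence along which its cell converges. ∎

For a reduced code, let $(W,M)$ be uniform on $\mathcal G$. Put $X=x(W,M)$, $S=s_M$, $T=X+S$ and $Y=T+Z$. Then
$$H(W)\approx R,\qquad H(M)\approx r,\qquad I(W;M)\approx0,\qquad H(W|Y)\approx0.$$
Also, $(X,M)$ determines $W$ once the error probabilities are below $1/2$. Define
$$u=1+(1-\rho^2)p,\qquad v=1+p+Q+2\rho\sqrt{pQ}=\lim\mathbb E\|Y\|^2\le\sigma^2(|\rho|).$$

**Lemma A.3.** For any $V$ jointly distributed with $M$ and any estimator $g$,
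$$H(M|V)\lesssim r+\log\frac{\mathbb E\max\{\|S-g(V)\|^2,\,Qe^{-r}\}}{Q}.$$

*Proof.* Let $L$ be the rank of $S$ among the typical codewords, ordered by distance from $g(V)$. Comparison with the distribution proportional to $1/l$ on $\{1,\dots,N_I\}$ gives
$$nH(M|V)\le nH(L)\le\mathbb E\log L+\log(1+\log N_I).$$
Apply part 2 of Lemma A.1 and Jensen's inequality. ∎

**Lemma A.4.** Let $Y^{(t)}=Y+\sqrt tZ'$, with $Z'$ an independent standard Gaussian vector and $t\ge0$. Then
$$I(W;Y^{(t)})\lesssim\log\frac{u+t}{1+t},\qquad R\le\log u\le C_2,\tag{3}$$
$$\min\{r,\ell(\rho)\}\lesssim I(X;M)\lesssim C_1-R,\tag{4}$$
$$H(M|Y,W)\gtrsim R+r-\log v.\tag{5}$$

*Proof.* We have $I(W;Y^{(t)})\lesssim I(W;Y^{(t)}|M)$ and $\|X-\rho\sqrt{p/Q}\,S\|^2\to u-1$. The maximum entropy bound gives (3). In particular, $p>0$.

Next, $I(X;M)=H(X)-H(W|M)\lesssim C_1-R$. Lemma A.3 with $g=\rho\sqrt{Q/p}\,X$ gives the other half of (4).

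Finally, $H(M|Y,W)=H(W,M)-h(Y)-H(W|Y)$, which gives (5). ∎

## Appendix B: Rates Close to $C_2$

**Lemma B.1.** For every compact $\mathcal K$ there is $\eta>0$ such that every reduced code with parameters in $\mathcal K$ and $R\ge C_2-\eta$ has $R\le\max\{R_{DU},R_{IS}\}$.

*Proof.* Suppose $R\ge C_2-\eta$ and $R>\max\{R_{DU},R_{IS}\}$.

**Step 1: neither the relay nor the destination can identify the interference.** Since $R\le C_2$ and $R>R_{DU}$, we have $R+r>C_1$. Then (4) gives $\ell(\rho)\le C_1-R$. Together with (3), this shows that the first two terms of $R_{IS}$ at $|\rho|$ are at least $R$. The third must be smaller than $R$, so $R+r>\log v$.

Say that $V$ *hides* $M$ if every list of $e^{o(n)}$ indices computed from $V$ contains $M$ with probability $o(1)$. Lists computed from $X$ capture at most $e^{nC_1+o(n)}$ pairs of $\mathcal G$. Hence $X$ hides $M$.

For lists computed from $(Y,W)$, restrict to the event
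$$Y\in D_W,\qquad\|Y\|^2\le v+\epsilon,\qquad\|Z\|^2\ge1-\epsilon,$$
whose probability tends to one. Since the $D_w$ are disjoint, the list succeeds on this event with probability at most
$$|\mathcal G|^{-1}e^{o(n)}\,(\pi e(v+\epsilon))^n\,\pi^{-n}e^{-n(1-\epsilon)}.$$
This tends to zero for small $\epsilon$. Hence $(Y,W)$ also hides $M$.

**Step 2: a combination of $X$ and $S$ is nearly determined by $(Y,W)$.** A hat denotes conditional expectation given $(Y,W)$. Put
$$c=\rho\sqrt{pQ},\qquad\beta=\frac{Q+c}{v},\qquad\kappa=\frac{Q+c}{Qu},\qquad\psi_0=\frac1u-\frac1v .$$
Since $v-u=(Q+c)^2/Q$, we have $\kappa\beta=\kappa^2Qu/v=\psi_0$ and $\mathbb E\|S-\beta Y\|^2\to Qu/v$.

Only $e^{o(n)}$ typical codewords satisfy $\|s_m-\hat S\|^2\le Qe^{-r}$. By Step 1, $S$ is among them with probability $o(1)$. Lemma A.3 and (5) therefore give
$$\mathbb E\|S-\hat S\|^2\gtrsim Qe^R/v\ge e^{-\eta}Qu/v.$$
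By orthogonality, $\mathbb E\|\hat S-\beta Y\|^2\lesssim\eta Qu/v$. Since $\mathbb E\langle Z,Y\rangle=1$, the Cauchy–Schwarz inequality yields
$$|\kappa\,\mathbb E\langle Z,\hat S\rangle-\psi_0|\lesssim\sqrt{\psi_0\eta}\le\sqrt\eta .$$

Let $a=1-\kappa$, $U=T-\kappa S=X+aS$ and $\psi=\mathbb E\|T-\hat T\|^2=1-\mathbb E\|\hat Z\|^2$. Because $T-\hat T=\hat Z-Z$, we have $\mathbb E\langle T-\hat T,S-\hat S\rangle=\mathbb E\langle Z,\hat S\rangle$. Hence
$$\mathbb E\|U-\hat U\|^2=\psi-2\kappa\,\mathbb E\langle Z,\hat S\rangle+\kappa^2\mathbb E\|S-\hat S\|^2\lesssim\psi-\psi_0+2\sqrt\eta.\tag{6}$$

The function $t\mapsto h(Y^{(t)}|W)$ is concave, and by de Bruijn's identity its derivative at zero is $\mathbb E\|\hat Z\|^2$ [18]. Using the EPI and (3),
$$\begin{aligned}t(1-\psi)&\ge h(Y^{(t)})-h(Y)+I(W;Y)-I(W;Y^{(t)})\\&\gtrsim\log(1+t/v)+\log(1+t)-\log(1+t/u)-\eta\\&\ge t(1-\psi_0)-t^2-\eta .\end{aligned}$$
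Taking $t=\sqrt\eta$ gives $\psi\lesssim\psi_0+2\sqrt\eta$. With (6), we obtain
$$\mathbb E\|U-\hat U\|^2\lesssim4\sqrt\eta,\qquad\psi\gtrsim\psi_0-2\sqrt\eta.\tag{7}$$

As $\eta\to0$, the bound $u\ge(1+P)e^{-\eta}$ forces $p\to P$ and $\rho\to0$. Thus, uniformly on $\mathcal K$,
$$a\to\frac P{1+P}>0,\qquad\psi_0\to\frac1{1+P}-\frac1{v_0}>0.\tag{8}$$

**Step 3: a random walk.** Fix an integer $k$. Start with $(W_1,M_1)$ uniform on $\mathcal G$ and $X_1=x(W_1,M_1)$. For $i=1,\dots,k$, using fresh randomness:

- set $Y_i=X_i+s_{M_i}+Z_i$;
- draw $M_i'$ from the law of $M$ given $(Y,W)=(Y_i,W_i)$, and set $X_{i+1}=x(W_i,M_i')$;
- draw $(W_{i+1},M_{i+1})$ from the law of $(W,M)$ given $X=X_{i+1}$.

Both resamplings preserve the uniform law on $\mathcal G$.

Let $Z_i'=Y_i-X_{i+1}-s_{M_i'}$. Given $(Y_i,W_i)$, the vectors $Z_i$ and $Z_i'$ are independent and identically distributed. Their difference has mean square $2\psi$ and is a function of $(W_i,M_i,M_i')$. Therefore
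$$H(M_i'|W_i,M_i)\ge I(M_i';Z_i|W_i,M_i)\ge-\log\mathbb E\Big\|\frac{Z_i+Z_i'}2\Big\|^2=-\log\Big(1-\frac\psi2\Big)\ge\frac\psi2 .$$
The chain rule and the Markov property give
$$H(M_1',\dots,M_k')\ge k\psi/2.\tag{9}$$

Each new index is drawn from a posterior given a variable that hides $M$. The probability that it repeats an earlier index is at most the expected posterior mass of the $2k$ likeliest indices, which is $o(1)$. So $M_1,M_1',\dots,M_k,M_k'$ are distinct with probability $1-o(1)$.

By (7), each difference $(X_{i+1}+as_{M_i'})-(X_i+as_{M_i})$ has mean square $\lesssim8\sqrt\eta$. Summing these differences,
$$\mathbb E\Big\|X_{k+1}-X_1-a\sum_{i=1}^k(s_{M_i}-s_{M_i'})\Big\|^2\lesssim8k^2\sqrt\eta .\tag{10}$$

By part 3 of Lemma A.1, two such signed sums of codewords with different coefficient vectors are at distance at least $d$, where $d^2=Qe^{-4kr-2}$. Suppose the indices are distinct and the vector in (10) has norm below $ad/2$. Then $(X_1,X_{k+1})$ determines $(M_1',\dots,M_k')$ up to order. By Markov's inequality, this fails with probability $\lesssim32k^2\sqrt\eta/(a^2d^2)$.

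Fano's inequality for lists of size $k!$, together with (7) and (9), now gives
$$\frac k2(\psi_0-2\sqrt\eta)\le2C_1+\frac{32k^3r\,e^{4kr+2}}{a^2Q}\sqrt\eta .$$
By (8), this is false throughout $\mathcal K$ if we first take $k$ large and then $\eta$ small. ∎

## Appendix C: Rates Close to $C_1$ When $r>\log(1+Q)$

**Lemma C.1.** Let $r>\log(1+Q)$ on the compact set $\mathcal K$. There is $\eta_0>0$ such that every reduced code with parameters in $\mathcal K$ and $R\ge C_1-\eta_0$ has $R\le R_{IU}$.

*Proof.* Let $\eta=C_1-R$ be small. Implied constants depend only on $\mathcal K$. We pass to subsequences so that the bounded quantities $\omega,b,d$ below converge, and identify them with their limits.

By (4), $\Delta:=\eta-\ell(\rho)\ge0$. Put
$$\lambda=\rho\sqrt{Q/p},\quad Q'=(1-\rho^2)Q,\quad r'=r-\ell(\rho),\quad S_\perp=S-\lambda X,\quad N_t=S_\perp+\sqrt tZ .$$
Then $\|S_\perp\|^2\to Q'$ and $Y=(1+\lambda)X+N_1$. Since $p\ge e^R-1$, we also have $\lambda^2=O(\eta)$.

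Let $\omega=H(W|X)$. As $(X,M)$ determines $W$, (4) gives
$$H(M|X,W)\gtrsim r'-\Delta-\omega.\tag{11}$$

Choose $\tau\in(0,1)$ with $Q\tau/(Q+\tau)>Qe^{-r}$ on $\mathcal K$. For $t\in\{\tau,1\}$, estimate $S$ by $\lambda X+Q'N_t/(Q'+t)$. The squared error converges in $L^1$ to $Q't/(Q'+t)$, which exceeds $Qe^{-r}$ for small $\eta$. Lemma A.3 gives
$$H(M|X,N_t)\lesssim r'-\log(1+Q'/t).\tag{12}$$
Combining (11) and (12),
$$h(N_t|X,W)=\log t+I(M;N_t|X,W)\gtrsim\log(Q'+t)-\Delta-\omega.\tag{13}$$

**Step 1: $\omega=O(\Delta)$.** The message is decodable from $(X,N_1)$, so $h(N_1|X,W)\lesssim\log(Q'+1)-\omega$. The EPI and (13) with $t=\tau$ then give
$$(Q'+1)e^{-\omega}\ge(Q'+\tau)e^{-\Delta-\omega}+1-\tau .$$
Thus $(1-\tau)(e^\omega-1)\le(Q'+\tau)(1-e^{-\Delta})$. It follows that $\Delta':=\Delta+\omega=O(\Delta)$.

**Step 2: the relay codeword is nearly decodable.** Let $X'$ be a conditionally independent copy of $X$ given $(Y,W)$. Put
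$$b=H(X|X',W)=H(X'|X,W),\qquad d=\mathbb E\|X-X'\|^2.$$
The vector $N'=Y-(1+\lambda)X'$ has the law of $N_1$, and $N_1-N'=(1+\lambda)(X'-X)$. By (13) and the maximum entropy bound for $(N_1+N')/2$,
$$\log(1+Q')-\Delta'-b\lesssim h(N_1|X,X',W)\lesssim\log\big(1+Q'-(1+\lambda)^2d/4\big).$$
Hence $d=O(\Delta'+b)$.

Next draw $\tilde M$ from the law of $M$ given $(X,W)$, conditionally independently of $X'$. Then $X=x(W,\tilde M)$, so (11) gives
$$H(\tilde M|X',W)\gtrsim b+r'-\Delta',\qquad H(\tilde M|X,X',W)\gtrsim r'-\Delta'.$$

Apply Lemma A.3 to these two entropies, with the estimators $\lambda X'$ and $\lambda(2X-X')$ respectively. Both estimators have norm $O(\sqrt\eta)$, so the squared errors always exceed $Qe^{-r}$. The errors are $(s_{\tilde M}-\lambda X)\pm\lambda(X-X')$, and their mean squares average to $Q'+\lambda^2d+o(1)$. Adding the two bounds and using concavity of the logarithm,
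$$b-2\Delta'\le2\log(1+\lambda^2d/Q')=O(\eta)\,(\Delta'+b).$$
For small $\eta$, this gives $b=O(\Delta)$. By data processing, $H(X|Y,W)\lesssim b$.

**Step 3: conclusion.** By (5) and (12),
$$R+r-\log v\lesssim H(X|Y,W)+H(M|X,N_1)\lesssim b+r'-\log(1+Q').$$
Since $C_1=R+\ell(\rho)+\Delta$ and $v\le\sigma^2(|\rho|)$, there is a constant $K$, depending only on $\mathcal K$, with
$$C_1\le F(|\rho|)+K(\eta-\ell(\rho)).$$
Let $\bar\rho\ge|\rho|$ solve $\ell(\bar\rho)=\eta$. On $[0,\bar\rho]$, $F'$ is bounded away from zero while $\ell'=O(\sqrt\eta)$. So $F-K\ell$ is increasing there, and $C_1\le F(\bar\rho)$. Therefore $R=C_1-\ell(\bar\rho)\le R_{IU}$. ∎

## Appendix D: Rates Close to $C_1$ for Every Interference Rate

**Lemma D.1.** For a reduced code, let $\eta=C_1-R$ and $0<t<1/2$. If
$$R+r-\log v+\log(1-2t)>2\eta,\tag{14}$$
then
$$\log\Big(1+\frac{te^R}{v}\Big)\le\eta+\frac t{1+Q-t}.\tag{15}$$

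*Proof.* **Step 1: interiors of the decoding sets.** Intersect all $D_w$ with a ball $\{\|y\|^2\le v+o(1)\}$, chosen so that the error probabilities on $\mathcal G$ stay below some $\epsilon_n\to0$. Every message has probability at most $N_I/|\mathcal G|=e^{-nR+o(n)}$. By Markov's inequality, with probability $1-o(1)$ the message satisfies
$$\mathrm{vol}(D_w)\le(\pi ev)^ne^{-nR+o(n)}.$$
For such messages, let
$$B_w=\{y:\Pr\{y+\sqrt tZ\notin D_w\}\le\sqrt{\epsilon_n}\},\qquad B=\bigcup_wB_w .$$
For large $n$, the sets $B_w$ are disjoint and $\mathrm{vol}(B_w)\le2\,\mathrm{vol}(D_w)$. In particular, $\mathrm{vol}(B)\le(\pi ev)^ne^{o(n)}$.

Put $V=X+\sqrt{1-2t}\,Z$ and $g(y)=\Pr\{y+\sqrt tZ'\in B\}$. Markov's inequality gives $\mathbb E\,g(V+S)\to1$.

**Step 2: a density bound.** Let $f_V$ be the density of $V$ and $\varphi$ that of $\sqrt{1-2t}\,Z$. With probability $1-o(1)$,
$$f_V(V)\le n\,f_{V|M}(V|M)=n\,\frac{P_{W|M}(W|M)\,\varphi(V-X)}{P_{W|V,M}(W|V,M)}\le\Lambda,$$
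where $\Lambda=(\pi e(1-2t))^{-n}e^{-nR+o(n)}$.

The first inequality is Markov's inequality for the likelihood ratio. For the second, $\mathbb E\,P_{W|M}(W|M)\le N_I/|\mathcal G|$ and $\|Z\|^2\to1$ in probability. The denominator tends to one in probability because $W$ is decodable from $(V,M)$.

Set $f=f_V\mathbf 1\{f_V\le\Lambda\}$, so that $\int f^2\le\Lambda$.

**Step 3: replacing the codebook by a Gaussian vector.** With probability at least $1-1/n$, $X$ takes a value $x$ of probability at least $1/(n|\mathcal X|)$. For such $x$,
$$\Pr\{X=x,M=m\}\le|\mathcal G|^{-1}\le e^{n\eta+o(n)}\Pr\{X=x\}/N_I.$$
Steps 1 and 2 therefore give
$$\frac1{N_I}\sum_m\int f(z)\,g(z+s_m)\,dz\ge e^{-n\eta-o(n)}.\tag{16}$$

Replace the average over $s_m$ by an expectation over $\mathcal{CN}(0,QI_n)$. The Fourier transform of $g$ is that of $\mathbf 1_B$ times $e^{-t|\xi|^2/4}$. Use part 4 of Lemma A.1 for $|\xi|\le n$, and this Gaussian factor for $|\xi|>n$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the left side of (16) changes by at most
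$$\big(n^2e^{-nr/2}+2e^{-tn^2/4}\big)\sqrt{\Lambda\,\mathrm{vol}(B)}\le e^{-\frac n2(R+r-\log v+\log(1-2t))+o(n)}.$$
By (14), this is negligible compared with the right side of (16). Hence, for some $x\in\mathcal X$, the measure $\gamma=\mathcal{CN}(x,\theta I_n)$ with $\theta=1+Q-t$ satisfies $\gamma(B)\ge e^{-n\eta-o(n)}$.

**Step 4: comparing entropies.** Let $A$ have law $\gamma$ conditioned on $B$. Define $\Omega$ by $A\in B_\Omega$, and let $A_t=A+\sqrt tZ'$. Fano's inequality gives $H(\Omega|A_t)\approx0$, and Step 1 gives $h(A|\Omega)\lesssim\log v-R$. By the EPI,
$$h(A_t)-h(A)\approx h(A_t|\Omega)-h(A|\Omega)\gtrsim\log(1+te^R/v).$$

Let $\nu=\mathbb E\|A-x\|^2$. The normalized relative entropy of $A$ with respect to $\gamma$ is
$$\log\theta+\nu/\theta-1-h(A)=-\tfrac1n\log\gamma(B)\lesssim\eta .$$
Also $h(A_t)\le\log(\nu+t)\le\log\theta+(\nu+t)/\theta-1$. Thus $h(A_t)-h(A)\lesssim\eta+t/\theta$, and (15) follows. ∎

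## Appendix E: Converse Parts of Theorems IV.1 and IV.3

**Theorem IV.1, per-codeword constraints.** Fix parameters for which (a)–(c) all fail. We prove the following statement, which suffices by Lemma A.2.

> (∗) There is no sequence of reduced codes whose parameters tend to the given ones and whose rates tend to $\min\{C_1,C_2\}$.

Suppose first that $C_1>C_2$. Failure of (a) gives $R_{DU}<C_2$. The equality $R_{IS}=C_2$ would require $\rho=0$ and (b), so $R_{IS}<C_2$. Lemma B.1 and continuity of these rates give (∗).

Now let $C_1\le C_2$, and suppose such a sequence exists. Along it, $C_1-R\to0$. By (4), $\rho\to0$, so $\limsup v\le v_0$. Since (b) fails, (14) eventually holds for every sufficiently small fixed $t$. Passing to the limit in (15),
$$\log(1+te^{C_1}/v_0)\le t/(1+Q-t).$$
Dividing by $t$ and letting $t\to0$ gives $e^{C_1}\le v_0/(1+Q)$. This is (c), a contradiction.

**Theorem IV.1, average constraints.** Keep the same parameters. Let $j\in\{1,2\}$ index the weaker hop and let $i$ index the other. Suppose $\bar C=C_0+C_j$. Take reliable codes of rate $C_0+C_j-\epsilon$, and let $\pi_0,\pi_1,\pi_2$ be the realized powers in a block.

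With probability tending to one,
$$\log(1+\pi_0)+\log(1+\pi_j)\ge C_0+C_j-2\epsilon.\tag{17}$$
Otherwise, bound $\pi_i$ by Markov's inequality and round the powers up to a finite grid. This gives budgets with $C_0'+C_j'<C_0+C_j-\epsilon$ that are met with nonvanishing probability along a subsequence. Lemma A.2 then yields a reduced code of rate above $C_j'$, contradicting (3) or (4).

The functions
$$G_l(\pi)=C_l+\frac{\pi-P_l}{1+P_l}-\log(1+\pi)$$
are nonnegative and strictly increasing for $\pi>P_l$. By (17) and the average constraints, $\mathbb E[G_0(\pi_0)+G_j(\pi_j)]\lesssim2\epsilon$.

Fix $\zeta>0$. The probability that $\pi_0>P_0+\zeta$ or $\pi_j>P_j+\zeta$ is then $O_\zeta(\epsilon)+o(1)$. By Markov's inequality, $\pi_i\le P_i+\zeta$ with probability at least $\zeta/(P_i+\zeta)$. For small $\epsilon$, the three budgets enlarged by $\zeta$ are therefore met together with nonvanishing probability.

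Lemma A.2 gives a reduced code of rate $C_j-O(\epsilon+\zeta)$ for the enlarged budgets. Letting $\zeta\to0$, with $\epsilon\le\zeta$ small enough at each stage, contradicts (∗). ∎

**Theorem IV.3 for $r<\log(1+Q)$.** By the lower bound already proved, it suffices to consider reduced codes with $0<\eta=C_1-R=O(x^2)$. By (4), $|\rho|\le\sqrt\eta$, so
$$\log v\le\log v_0+2\sqrt{PQ\eta}/v_0 .$$
Consequently $e^R/v\ge e^{-r}-O(x)$.

Since $e^{-r}>1/(1+Q)$, there is a constant $K$ such that (15) fails at $t=K\eta$ for all small $x$. Hence (14) fails as well, which gives $R+r-\log v\le O(\eta)$. Substituting $R+r=\log v_0+x-\eta$, we obtain
$$x\le2\sqrt{PQ\eta}/v_0+O(x^2).$$
Therefore $\eta\ge v_0^2x^2/(4PQ)-O(x^3)$. ∎
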